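# Locating and Removing Spurious Local Minima When Matching the Roots of a Real Polynomial to Distinct Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Collision times, closed-loop poles, and eigenvalues are roots of real polynomials, and one way to steer them is to minimize their squared distances to target values in the complex plane. Earlier work has addressed the unbounded derivatives that appear when roots merge. We show that there is a second obstacle. For distinct targets that are closed under conjugation, with free coefficients and the best assignment of roots to targets, we classify all spurious local minima: the misplaced roots sit at the edge midpoints of polygons drawn on the targets. One or two targets produce no such minima, while three targets produce them exactly when they form an acute triangle. When all $n$ roots have targets, the worst-case number of spurious minima is $2^{\Theta(n)}$, and reaching the solution can require raising the objective by a factor of order $n$. This order is the worst possible, and it is typical when the targets are the roots of a polynomial with independent standard Gaussian coefficients. Finally, replacing the square by a continuous strictly increasing function of distance removes the spurious minima for all such target sets if and only if that function is strictly concave.

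## 1. Introduction

Many quantities that one would like to optimize are available only as roots of a polynomial. The time at which a moving vertex becomes coplanar with a moving triangle solves a cubic equation [2], and the poles of a linear system solve its characteristic equation. Objective functions that compare roots with prescribed values accordingly appear in inverse eigenvalue problems [3], pole placement [4], and machine learning on rational spectra [5]. With free complex coefficients such an objective has no spurious local minima, since each root can travel straight to its target. The same holds when all roots and targets are real. For a general real polynomial, however, conjugate roots must move together.

Johnson and Fedkiw [1] studied this setting in order to differentiate through collisions. They follow a root into the complex plane when a collision is missed, and they clamp the derivatives that blow up as two roots merge. They also noticed that a quadratic with one nonreal target can converge to the wrong answer, and they repaired this by adding the conjugate target. Their cubic examples use a single real target, and they leave general polynomials as future work.

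The closest mathematical work we know of is that of Meroni, Reinke, and Wang [6], who determine the algebraic degree of the squared Wasserstein distance between the root sets of two rational polynomials. They describe conjugation-invariant assignments in terms of cycles, and the polygons below are cycles of that kind. In their problem both polynomials are given. We are not aware of a prior description of the local minima that arise when one of them is optimized.

This paper asks whether merging roots are the only obstacle once the conjugate of every target has been included. They are not. If the targets are the roots of $t^3-1$, then $t^3+\frac18$ is a strict local minimum, even though its roots are simple and the assignment is chosen optimally. Assuming throughout that the targets are distinct, we classify all such minima (Remark 4.1). When every root has a target, we show that clamping does not disturb them (Remark 4.3) and determine how many and how deep they can be (Remarks 5.1, 5.2, and 6.2). We then characterize the functions of distance that eliminate them (Remark 6.1).

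## 2. Preliminaries

Let $f$ range over the monic real polynomials of degree $n$, with roots $z_1,\dots,z_n$ listed with multiplicity. Throughout, $W$ is a set of $m\le n$ distinct targets that is closed under conjugation, and $g(t)=\prod_{w\in W}(t-w)$. An *assignment* gives each target $w$ its own entry $\zeta(w)$ of the list, and the remaining $n-m$ roots are *spare*. A *cost* is a continuous strictly increasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0$. Consider

$$L_\phi(f)=\min_\zeta\sum_{w\in W}\phi\big(|\zeta(w)-w|\big),\tag{1}$$

and write $L$ when $\phi(r)=r^2$. Up to a factor of $\frac12$, $L$ is the root term in equation 1 of [1] with the best choice of branches.

The function $L_\phi$ is continuous and vanishes exactly on the multiples of $g$. We call a local minimizer with positive value a *trap*. Until Section 6, this refers to $L$. The *barrier* $B(f)$ is the infimum, over paths from $f$ to a multiple of $g$, of the largest value of $L$ along the path.

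Let $\langle u,v\rangle=\operatorname{Re}(u\bar v)$. If $z$ is the midpoint of $u$ and $v$, then for any $z'$ and $w$,

$$|z'-u|^2+|z'-v|^2=2|z'-z|^2+\tfrac12|u-v|^2,\tag{2a}$$

$$|z-w|^2-|z-u|^2=\langle w-u,w-v\rangle.\tag{2b}$$

When $m=n$, a polynomial with a root at the origin has $L\ge\rho^2$, where $\rho=\min_{w\in W}|w|$. The intermediate value theorem then gives

$$f(0)g(0)<0\quad\Longrightarrow\quad B(f)\ge\rho^2.\tag{3}$$

Note that a nonzero $f(0)$ is positive exactly when $f$ has an even number of positive roots.

*Remark 2.1: If $f$ depends continuously on other parameters, then any parameter value that produces a trap is itself a local minimizer. In particular, the coplanarity polynomial of four linearly moving points is $\det(X+tV)$, where $X$ and $V$ hold the relative positions and velocities. Every monic cubic arises in this way, by taking $V=I$ and letting $-X$ be a companion matrix.*

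## 3. Cubic Equations

We begin with $m=n=3$. Let the targets be a real number $b$ together with $w=x+iy$ and $\bar w$, where $y>0$. Suppose that $f$ has a real root $a$ and a pair $z,\bar z$ with $\operatorname{Im}z>0$. The best assignment that sends $a$ to $b$ has value

$$L_1=(a-b)^2+2|z-w|^2.\tag{4}$$

Alternatively, $a$ can be sent to $w$ or $\bar w$, leaving the pair to cover $b$ and the other nonreal target. By equation 2a, the best such assignment has value

$$L_2=|a-w|^2+|z-w|^2+|z-b|^2=(a-x)^2+2\left|z-\tfrac{b+w}{2}\right|^2+y^2+\tfrac12|b-w|^2.\tag{5}$$

Thus $L=\min(L_1,L_2)$. The unique minimizer of $L_2$ is $a=x$, $z=\frac{b+w}2$, and there

$$L_1-L_2=(b-x)^2-y^2.\tag{6}$$

When $|b-x|>y$, we have $L=L_2$ nearby, so this point is a strict local minimum. The inequality says that the target triangle is acute, and the three roots are the midpoints of its sides. For $g=t^3-1$, one obtains $f=t^3+\frac18$ with $L=\frac94$.

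*Remark 3.1: For small $y$, these targets request coplanarity at time $b$ and a near miss at time $x$. At the trap, the only coplanarity occurs at time $x$, exactly when it was meant to be avoided.*

## 4. General Polynomials

### 4.1. Midpoint Polygons

A *symmetric polygon* is a cycle of at least three distinct targets, joined by straight edges, that conjugation maps onto itself with the direction of travel reversed. A *polygon system* $\Pi$ is a family of symmetric polygons with no common vertices. Let $z_e$ be the midpoint of an edge $e$. Let $g_\Pi$ be the monic polynomial whose roots are all of the $z_e$ along with the targets that are not vertices. It is real and has degree $m$.

When $g_\Pi$ divides $f$, choose a direction on each polygon, give each vertex the midpoint of its outgoing edge, and give every other target a root equal to itself. We call such an assignment an *orientation* of $\Pi$. All orientations have the value $\frac14\sum_e|e|^2$, where $|e|$ denotes length. Consider three conditions:

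- **(a)** $g_\Pi$ divides $f$.
- **(b)** Every midpoint is a simple root of $f$.
- **(c)** The optimal assignments for $f$ are exactly the orientations of $\Pi$.

Suppose that these hold, and let $\tilde f$ be close to $f$. Since there are finitely many assignments, only the continuations of orientations can be optimal for $\tilde f$. By (b), $\tilde f$ has exactly one root $\tilde z_e$ near $z_e$, and mirror edges carry conjugate roots.

If $e$ runs from $u$ to $v$, then its mirror image runs from $\bar v$ to $\bar u$ and contributes $\phi(|\tilde z_e-v|)$. For any cost and any orientation, the polygons therefore contribute

$$\tfrac12\sum_{e=uv}\Big[\phi\big(|\tilde z_e-u|\big)+\phi\big(|\tilde z_e-v|\big)\Big].\tag{7}$$

For the square, equation 2a gives

$$L(\tilde f)=L(f)+\sum_e|\tilde z_e-z_e|^2+\sum_{w\text{ not a vertex}}\min_j|\tilde z_j-w|^2.\tag{8}$$

Thus $f$ is a trap whenever $\Pi$ is nonempty. The next two subsections prove the converse.

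### 4.2. Stationarity

Let $f$ be a trap and let $\zeta$ be any optimal assignment. Define the residual $r_j=w-z_j$ if $z_j$ is assigned to $w$, and $r_j=0$ if $z_j$ is spare.

When $z_k=\bar z_j$, moving $z_j$ by $h$ and $z_k$ by $\bar h$ keeps the polynomial real. This includes $k=j$ for a real root, provided that $h$ is real. The value of the assignment bounds $L$ from above, with equality at $f$, so its first variation vanishes:

$$r_k=-\bar r_j\qquad\text{whenever } z_k=\bar z_j.\tag{9}$$

In particular, equal roots have equal residuals. Since the targets are distinct, a root with nonzero residual is simple.

Let $A$ be the set of targets with $\zeta(w)\ne w$. Suppose that $w\in A$ but $\bar w\notin A$. Then $\bar w$ is a root with zero residual, and so is $w$ by equation 9. That root is not assigned to $w$, so it is spare, and assigning it to $w$ would lower the value. Hence $A$ is closed under conjugation.

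For $w\in A$, put $\sigma(w)=2\zeta(w)-w$. By equation 9, the root $\overline{\zeta(w)}$ is assigned to $\overline{\sigma(w)}$, which lies in $A$. Thus $w\mapsto\overline{\sigma(w)}$ is an involution of $A$. It follows that $\sigma$ is a permutation of $A$ without fixed points, satisfying

$$\zeta(w)=\frac{w+\sigma(w)}2,\qquad \overline{\sigma(w)}=\sigma^{-1}(\bar w).\tag{10}$$

There are no cycles of length two, since these would give a double root with nonzero residual.

By equation 10, conjugation maps each cycle to a reversed cycle. Suppose that it maps some cycle to a different one. Reversing only the first cycle gives another optimal assignment. This negates the residuals on that cycle but leaves those of the conjugate roots unchanged, contradicting equation 9.

Therefore every optimal assignment is an orientation of some nonempty polygon system satisfying (a) and (b). Moreover, every optimal assignment satisfies

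$$\sum_{w\in W}\zeta(w)=\sum_{w\in W}w.\tag{11}$$

### 4.3. Ruling Out Ties

It remains to show that all optimal assignments come from the same system. Add $n-m$ dummy targets that accept any root at no charge. By linear programming duality for the assignment problem, there are numbers $\alpha_j$ and $\beta_w$ such that pairing $z_j$ with $w$ costs at least $\alpha_j+\beta_w$, and an assignment is optimal exactly when all of its pairs attain equality. Call such pairs *tight*. If $(z,u)$ and $(z',v)$ are tight with $u,v\in W$, then comparing with the crossed pairs gives the usual monotonicity inequality

$$\langle z-z',u-v\rangle\ge0,\tag{12}$$

with equality only if $(z,v)$ and $(z',u)$ are also tight.

Fix one optimal assignment and its system $\Pi$. Divide the roots and targets into *blocks*: each polygon with its midpoints, each other target with its root, and a single block holding all spare roots and dummies. Call a pair *old* if it joins a midpoint to an endpoint of its edge, or if it lies within a block that is not a polygon. All old pairs are tight.

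If any one root and any one target are deleted from a block, the remainder can still be matched by old pairs. For a polygon, this holds because the old pairs form an even cycle, and the deletion leaves paths with even numbers of vertices.

Regard each tight pair that is not old as an arrow from the block of its root to the block of its target, allowing loops. We claim that no directed cycle passes through a polygon.

Otherwise, take such a cycle that visits no block twice, use its pairs, and complete them with old pairs. This gives an optimal assignment in which exactly one midpoint $z_e$ of that polygon is not assigned to an endpoint of its edge.

First, suppose that $z_e$ is nonreal. Its conjugate is another midpoint of the same polygon, whose residual has at most changed sign. By equation 9, the same is true of $z_e$. Then $z_e$ is assigned to an endpoint of $e$, a contradiction.

Next, suppose that $z_e=x$ is real. By equation 9, the endpoints of $e$ are $x\pm iy$. If $x$ has become spare, then it was exchanged for exactly one spare root, which equals $x$ by equation 11. This contradicts (b). So $x$ is assigned to a target, which by equation 9 is $x+iy'$ with $|y'|\ne|y|$. If $y'\neq0$, then Section 4.2 makes $x$ the midpoint of an edge with endpoints $x\pm iy'$. In either case, $x$ is tight with all of $x\pm iy$ and $x\pm iy'$.

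Let $Y$ be the larger and $y_0$ the smaller of $|y|$ and $|y'|$. One of our two assignments sends $x$ to one of $x\pm iY$. In that assignment, the target $x+iy_0$ has a root $z$, and $z\ne x$ because $x$ is simple. Equation 12 gives $(y_0\pm Y)\operatorname{Im}z\ge0$ for both signs, so $z$ is real. Equation 9 then forces $z=x$. This contradiction proves the claim.

Now take any optimal assignment. Its arrows have equal in-degree and out-degree at every block, so each lies on a directed cycle. By the claim, none of them touches a polygon. Each polygon is therefore matched by old pairs, which amounts to choosing a direction on it. This already accounts for the whole value $L(f)$, so the other targets are hit exactly, and (c) follows.

The claim also prevents edges from crossing. Let $u\ne v$ be endpoints of distinct edges $e$ and $e'$, respectively. Equality in $\langle z_e-z_{e'},u-v\rangle\ge0$ would make both $(z_e,v)$ and $(z_{e'},u)$ tight. For different polygons, these pairs form a directed cycle. For the same polygon, at least one of them is a loop. The inequality is therefore strict. A common point of the two edges, written as convex combinations $\sum a_uu=\sum b_vv$ of their endpoints, satisfies

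$$\sum_{u,v}a_ub_v\langle z_e-z_{e'},u-v\rangle=0.$$

Hence $a_ub_v=0$ whenever $u\ne v$, and the point is a common endpoint.

*Remark 4.1: We have shown that $f$ is a trap of $L$ if and only if (a), (b), and (c) hold for some nonempty polygon system. The edges of that system meet only at common endpoints, and equation 8 holds near $f$. When $m=n$, every trap has simple roots and is a strict local minimum.*

There are no symmetric polygons when $m\le2$ or when all targets are real. For the targets $b,w,\bar w$, the only candidate is the triangle. If $|b-x|\le y$, equation 6 shows that (c) fails. If $|b-x|>y$, the trap from Section 3 persists after any spare roots are placed far away.

*Remark 4.2: In every degree, $L$ has no traps if $m\le2$ or if all targets are real. In particular, a single conjugate pair of targets, as used for quadratics in [1], never creates a trap. Three targets create traps if and only if they form an acute triangle.*

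### 4.4. Clamped Derivatives

Let $m=n$, and let $\xi\in\mathbb R^n$ list the real roots along with the real and imaginary parts of the roots in the upper half-plane. Near a trap $\xi_*$, the map from coefficients to $\xi$ is analytic with invertible Jacobian $J$. Equation 8 gives

$$\nabla L=J^TD(\xi-\xi_*)\tag{13}$$

for a positive diagonal matrix $D$. Multiplying each row of $J$ by a positive continuous factor only changes $D$. This is the effect of clamping the size of each row while keeping its direction, as in [1]. The linearization $J^TDJ$ at the trap remains positive definite.

*Remark 4.3: When $m=n$, every trap attracts all nearby initial guesses under gradient descent with a sufficiently small step, with or without such clamping. Since equation 7 holds for each orientation separately, the same is true if the initial optimal assignment is tracked instead of being recomputed.*

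## 5. Difficulties in High Degree

Throughout this section, $m=n$. Sharir and Sheffer [7] proved that $n$ points in the plane, no three collinear, support at most $187.53^n$ crossing-free straight-line graphs, up to a polynomial factor. By Remark 4.1, each trap is determined by a crossing-free graph on $W$. These finitely many graphs stay crossing-free when $W$ is slightly perturbed into general position. There are therefore $O(188^n)$ traps.

### 5.1. Roots of Unity

Let $g=t^n-1$ with $n\ge5$, and let $\ell=2\sin(\pi/n)$ be the distance between adjacent targets. Choose a set $S\subset W$ that is closed under conjugation and contains no two adjacent targets. Let $\Pi$ be the polygon through the other targets in circular order, and take $f=g_\Pi$. The midpoints are distinct and lie inside the unit circle, so (a) and (b) hold.

To verify (c), add $\ell^2$ to the charge for every pair whose target is in $S$. This shifts the value of every assignment equally. Consider an edge $uv$ and a third target $w$. If $w$ lies on the major arc, then it sees the edge at an angle of at most $2\pi/n<\pi/2$, so $\langle w-u,w-v\rangle>0$. Otherwise, $w\in S$ is the skipped target, and

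$$\langle w-u,w-v\rangle=-\ell^2\cos(2\pi/n)>-\ell^2.$$

By equation 2b, each midpoint attains its smallest modified charge exactly at its own endpoints. A root in $S$ is charged $\ell^2$ at itself and at least $\ell^2$ elsewhere. Thus the orientations are optimal, and every optimal assignment sends each midpoint to one of its endpoints. This accounts for the whole unmodified value, so (c) holds.

Any set of nonconsecutive indices $j\in\{0,\dots,\lfloor n/2\rfloor-1\}$ gives an admissible $S=\{e^{\pm2\pi ij/n}\}$. The number of such sets is the Fibonacci number $F_{\lfloor n/2\rfloor+2}$. They give different traps, since $S$ is the set of roots of $f$ on the unit circle.

An edge spanning $k\in\{1,2\}$ steps contributes $\sin^2(\pi k/n)\le2k\pi^2/n^2$, so $L(f)\le2\pi^2/n$. If $1\notin S$, then $f$ has no positive roots. If $1\in S$, it has two, namely $1$ and $\cos(2\pi/n)$. In both cases $f(0)>0>g(0)$, and equation 3 applies with $\rho=1$.

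*Remark 5.1: For $n\ge5$, the targets given by $t^n-1$ have at least $F_{\lfloor n/2\rfloor+2}$ traps with $L\le2\pi^2/n$ and $B\ge1$. The simplest is $t^n+\cos^n(\pi/n)$. Consequently, the largest possible number of traps when $m=n$ is $2^{\Theta(n)}$.*

### 5.2. Random Targets

Deep traps do not require such regularity. Let $W$ be the roots of $G(t)=\sum_{j=0}^na_jt^j$, where the $a_j$ are independent real standard Gaussians. These roots are distinct almost surely. Below, $C$ denotes absolute constants.

We first bound the gaps in $W$ along the unit circle, using a version of Offord's argument (see e.g. [8]). Fix $\omega$ with $|\omega|=1$ and $0<r\le\frac14$, and define

$$X(z)=\log|G(z)|-\tfrac12\log\sum_{j=0}^n|z|^{2j},\qquad \psi(z)=\tfrac12\log\Big(\frac1{n+1}\sum_{j=0}^n|z|^{2j-n}\Big).$$

Then $\psi(\omega)=0$, and $\psi\ge0$ by the inequality of arithmetic and geometric means. On one third of the circle $|z-\omega|=r$, one has $|z|\ge1+\frac r2\ge e^{r/3}$. Keeping only the terms with $j\ge3n/4$ gives $\psi\ge nr/12-1$ there. Hence the mean of $\psi$ over the circle is at least $nr/36-1$.

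If $G$ has no root in the closed disk, then $X+\psi$ is harmonic there, and so

$$X(\omega)-\operatorname{mean}X\ge nr/36-1.$$

At each point, $e^X$ is the modulus of a variable with second moment one, whose real or imaginary part is a centered Gaussian with variance at least $\frac12$. Thus $\mathbb E\,e^{\pm X/2}\le C$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb E\exp\big(\frac14(X(\omega)-\operatorname{mean}X)\big)\le C$, and Markov's inequality yields

$$\mathbb P\big(\operatorname{dist}(\omega,W)>r\big)\le Ce^{-nr/144}.\tag{14}$$

For $j=0,\dots,n$, let $u_j$ be a target nearest to $e^{i\pi j/n}$, chosen in the closed upper half-plane, and let $d_j$ be its distance from that point. Equation 14 gives

$$\mathbb P\big(\max_jd_j>\tfrac14\big)\to0,\qquad \mathbb E\sum_j\min\big(d_j,\tfrac14\big)^2\le\frac Cn.\tag{15}$$

Assume that $n$ is large and all $d_j\le\frac14$. Let $j_0$ be the last index with $u_j$ on the positive real axis, or $0$ if there is none. Let $j_1$ be the first index with $u_j$ on the negative real axis, or $n$ if there is none. Then $j_0<n/2<j_1$. Erasing loops from the walk $u_{j_0},\dots,u_{j_1}$ gives a path of distinct targets $v_0,\dots,v_k$. Its interior vertices are nonreal, $\operatorname{Re}v_0\ge\frac34$, and $\operatorname{Re}v_k\le-\frac34$. Each step has length at most $\frac12+\frac\pi n$, so $k\ge2$.

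Join this path to its mirror image, adding a vertical edge at each nonreal end, and let $f_0=g_\Pi$ for the resulting symmetric polygon. Since $|u_j-u_{j+1}|\le d_j+d_{j+1}+\pi/n$,

$$L(f_0)\le\tfrac12\sum_{j<k}|v_j-v_{j+1}|^2+d_0^2+d_n^2\le3\sum_jd_j^2+\frac{3\pi^2}{2n}.\tag{16}$$

Passing from $g$ to $f_0$ either removes the positive root $v_0$ or creates the positive root $\operatorname{Re}v_0$. It changes no other nonnegative roots, so $f_0(0)g(0)<0$.

If $L(f_0)<\rho^2$, minimize $L$ over the compact set where $L(f)\le L(f_0)$ and $f(0)g(0)\le0$. This set contains no polynomial with $f(0)=0$. The minimizer is therefore a trap, and equation 3 applies to it.

Finally, a target of modulus at most $\eta\le\frac12$ forces $|a_0|\le\eta\sum_{j\ge1}2^{1-j}|a_j|$. Thus $\mathbb P(\rho\le\eta)\le C\eta$, while equations 15 and 16 make $L(f_0)$ of order at most $1/n$ in probability.

*Remark 5.2: For every $\epsilon>0$ there is a $K$ such that, for all large $n$, these random targets have a trap with $L\le K/n$ and $B\ge1/K$ with probability at least $1-\epsilon$.*

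## 6. Proposed Approach

### 6.1. Concave Costs

Suppose that $\phi$ is concave, so that $\phi(|u-v|)$ is a metric. As is standard in optimal transport (see e.g. [9]), common points can then be left in place. Indeed, if a target $w$ is a root but $\zeta(w)\ne w$, give that root to $w$ and pass $\zeta(w)$ to the root's previous target, if it had one. By the triangle inequality, the value does not increase.

One can therefore divide $f$ and $g$ by their greatest common divisor without changing $L_\phi(f)$. Multiplying a path for the smaller problem by that divisor gives a path for the original problem, with values that are no larger. So assume that $m\ge1$ and that no target is a root, and fix an optimal assignment.

First, suppose that a nonreal root $z$ is assigned to $u$. If $\bar z$ is spare, move $z$ straight to $u$, with $\bar z$ following by symmetry. Otherwise, $\bar z$ is assigned to some $\bar v$. After exchanging the roles of the two roots if necessary, $\alpha=|z-u|\le\beta=|z-v|$. Make the same move. After traveling a distance $s$, the pair contributes at most

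$$\phi(\alpha-s)+\phi(\beta+s)\le\phi(\alpha)+\phi(\beta),\qquad 0<s\le\alpha.\tag{17}$$

The inequality is strict when $\phi$ is strictly concave.

Next, suppose that all assigned roots are real. If there is a real target, move its root to it. Otherwise, take a pair of targets $u,\bar u$, move both of their roots to $\operatorname{Re}u$, and then separate them vertically until they reach $u$ and $\bar u$.

Each move makes some target a root without exceeding $L_\phi(f)$. By induction on $m$, $f$ can be joined to a multiple of $g$ without exceeding $L_\phi(f)$. These multiples form an affine space, so every sublevel set is path-connected. When $\phi$ is strictly concave, each move lowers the value immediately, so there are no traps.

### 6.2. Other Costs

If $\phi$ is not strictly concave, then on some interval it lies on or below its chord at an interior point. The difference between $\phi$ and the chord then has an interior minimizer $r>0$, which gives

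$$\phi(r+h)+\phi(r-h)\ge2\phi(r)\tag{18}$$

for small $h$. If $\phi$ is not concave, the interval can be chosen so that the minimum is negative. Taking the largest minimizer then makes equation 18 strict for $h\ne0$.

Let $m\ge3$, and let $W$ be a regular $m$-gon of side $2r$ that is symmetric about the real axis. Let $f$ have the edge midpoints as roots, with any spare roots far away. Every target is at distance $r$ from its two adjacent midpoints and, by equation 2b, is farther from all other roots. The two orientations are therefore the only optimal assignments, and $L_\phi$ is given by equation 7 near $f$.

Let $h_e$ be the component of $\tilde z_e-z_e$ along $e$. Then

$$L_\phi(\tilde f)\ge\tfrac12\sum_e\big[\phi(r+h_e)+\phi(r-h_e)\big]\ge L_\phi(f),$$

so $f$ is a trap. The first inequality is strict unless every $\tilde z_e$ stays on its edge. When $\phi$ is not concave and $m=n$, $f$ is therefore an isolated point of a sublevel set that also contains $g$.

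*Remark 6.1: Fix $3\le m\le n$. Then $L_\phi$ is free of traps for every $W$ if and only if $\phi$ is strictly concave. When $m=n$, all sublevel sets are connected for every $W$ if and only if $\phi$ is concave. For $\phi(r)=r^p$, these conditions are $p<1$ and $p\le1$, respectively.*

The concave case also bounds the barriers of the squared objective. Along the path $f_s$ constructed for $\phi(r)=r$, the Cauchy–Schwarz inequality gives

$$L(f_s)\le L_\phi(f_s)^2\le L_\phi(f)^2\le mL(f).\tag{19}$$

*Remark 6.2: When $m=n\ge5$, the supremum of $B(f)/L(f)$ over all target sets and traps lies between $n/(2\pi^2)$ and $n$. By Remark 5.2, Gaussian targets typically attain this order.*

### 6.3. Spare Roots

The restriction to $m=n$ in the statements about barriers is necessary. Let $m<n$, let $\phi$ be any cost, and fix an optimal assignment. Choose a spare root $s$, taking it to be nonreal if possible.

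If $s$ is real and there is a real target, move $s$ to that target and assign it there.

If $s$ is nonreal, call its conjugate its partner. If $s$ is real and there is another real root, move $s$ onto that root and call it the partner. Let $u$ be the partner's target, or any target if the partner is spare. Move the partner straight to $u$, with $s$ following by symmetry. Then assign the partner to $u$ and, if $u$ is nonreal, assign $s$ to $\bar u$.

In the remaining case, $s$ is the only real root and the only spare root, and no target is real. Reflect all assigned roots and targets into the upper half-plane, which does not increase distances. The assignment becomes a bipartite multigraph in which every vertex has degree two, so it splits into two perfect matchings. The cheaper one, together with its mirror image, is an assignment of no greater value. Under this assignment, all roots can move straight to their targets while the polynomial stays real.

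In every case, some target and its conjugate are hit exactly without raising the value. Dividing them out preserves $n-m$, so induction on $m$ applies as in Section 6.1.

*Remark 6.3: When $m<n$, every sublevel set of $L_\phi$ is path-connected for every cost. The traps of Remark 4.1 nevertheless remain local minima, and by equation 8 small motions of the spare roots cannot lower the objective.*

## 7. Conclusions and Future Work

For distinct, conjugation-closed targets, lifting the roots to the complex plane always gives a squared objective without spurious minima when there are at most two targets. With three or more, a conjugate pair can be pulled toward two targets that are not conjugate, and it can settle halfway between them. When every root has a target, this happens where the roots are simple, so treating the derivatives near repeated roots does not remove the problem.

Among objectives of the form in equation 1, strictly concave costs are the only general remedy, and they give up differentiability at the solution. Remark 4.1 limits how long they are needed. Every trap of $L$ has value at least $\frac34\ell^2$, where $\ell$ is the smallest distance between targets, so the square has no traps below that level.

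We have not estimated the sizes of the basins of attraction or proved convergence of a particular optimizer for concave costs. In addition, the results in Section 6 assume free coefficients, and a constrained parameterization may introduce further minima. These questions, along with repeated targets and the number of traps for random targets, are left as future work.
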